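# BoxSketch: A Sharp Threshold for Distinct Counting over Arbitrary Partial Keys

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A single small sketch can report flow sizes on a key that is chosen after the traffic has passed. We determine how well a small sketch can do the same for the number of *distinct* flows. The full key has $n$ bits, and a partial key is any subset of them. We design *BoxSketch*, a one-pass sketch for insertion-only streams that assumes ideal hash functions. For every fixed $0<\eta<1/8$, it uses $O(n\log^2 n)$ bits and estimates the distinct counts of all $2^n$ partial keys within a factor $2^{(1/8+\eta)n}$. The constant $1/8$ is optimal: a factor $2^{(1/8-\eta)n}$ requires $2^{\Omega(n)}$ bits, even offline. More generally, separating counts at most $2^a$ from counts at least $2^b$ has a threshold at $b^2=an$. Whenever $b^2/(an)$ is bounded away from 1, we determine the memory for this task up to a polynomial. The main technique is to learn one weight per key bit from the stream, guided by a convex extension of the log-count that can itself be sketched.

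**KEYWORDS:** Sketch; Arbitrary Partial Key Query; Distinct Counting; Lower Bounds

## 1 INTRODUCTION

Operators count distinct flows to detect scans and floods, and often learn which header bits matter only after an incident. Zhang et al. [1] formalized such late choices as *arbitrary partial key queries*. Their CocoSketch answers them for flow sizes, and they left distinct counting open.

Flow sizes add up when full keys are grouped. Distinct counts do not, and Cormode, Dickens and Woodruff [2] showed that approximating them on all subsets of columns can take exponential space. Their bounds leave two questions. What is the best accuracy that a small sketch can offer? And how much memory does it take to tell a given low count from a given high one?

We answer the first question up to lower-order terms in the exponent, and the second up to a polynomial, away from one critical curve. Partial keys are subsets of the $n$ bits of the full key. Our algorithms read an insertion-only stream once, and the randomized ones assume ideal hashing. Our lower bounds hold for every summary.

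| Solution | Approximation ratio | Memory (bits) |
|---|---|---|
| One sketch per key | $1+\epsilon$ | $O(n2^n)$ |
| Net of keys [2], at small memory | $O(2^{n/4})$ | $\mathrm{poly}(n)$ |
| **RankSketch with per-key sketches** | $1+\epsilon$ | $O(1.89^n)$ |
| **BoxSketch** | $2^{(1/8+\eta)n}$ | $O(n\log^2 n)$ |
| **Lower bound** | $2^{(1/8-\eta)n}$ | $\Omega(2^{\eta^2 n})$ |

*Table 1: Earlier and new bounds, for fixed $\epsilon$ and $\eta$.*

The main result is a **square law**. If a partial key has $2^{\ell}$ distinct flows, BoxSketch returns a number between roughly $\ell^2/n$ and $\ell$ (Theorem 1). The resulting approximation exponent is the best possible in subexponential memory (Theorem 2).

The challenge is that the sketch cannot know which partial keys will turn out to be exceptional. BoxSketch uses two techniques. (a) *Fractional keys* extend the log-count to a convex function whose values and subgradients can be sketched. (b) *Online box fitting* moves the monitored fractional key whenever the traffic contradicts the current model. A potential argument bounds the number of moves.

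For finer distinctions we add a simple deterministic summary, *RankSketch*, and prove it optimal up to a polynomial on the other side of the curve (Theorems 3 and 4). We also compare against the two standard baselines. One sketch per key wastes an exponential factor. Flow sampling, in contrast, is nearly optimal when keys are much longer than the logarithm of the number of flows (Theorem 5).

## 2 BACKGROUND AND MOTIVATION

### 2.1 Distinct Counting over Partial Keys

Logarithms are base 2, $n\ge2$, and $\binom{n}{\le t}=\sum_{j\le t}\binom nj$. Each packet carries a full key $x\in\{0,1\}^n$. Let $X\neq\emptyset$ be the set of full keys in the stream.

**Definition 1 (Distinct Count).** *A partial key is a set $C\subseteq[n]$. For nonempty $Y\subseteq\{0,1\}^n$, let $Y_C=\{x_C:x\in Y\}$ and $\ell_Y(C)=\log|Y_C|$. Write $D(C)=|X_C|$ and $\ell(C)=\log D(C)$. A summary has* ratio $\alpha$ *if, for every stream and every $C$, its answer lies in $[D(C)/\alpha,\alpha D(C)]$ with probability at least $2/3$.*

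**Definition 2 (Threshold Query).** *Let $A,b$ be integers with $1\le A<2^b$ and $b\le n$. Given $C$ after the stream, accept if $D(C)\ge 2^b$ and reject if $D(C)\le A$, with probability at least $2/3$. Let $S(n,A,b)$ be the least memory of a one-pass sketch for this task.*

These are counts over the whole stream. We do not treat per-flow counts, such as the number of sources that contact each destination.

### 2.2 Existing Solutions and Limitations

**One sketch per key:** A single key needs $O(\epsilon^{-2}+n)$ bits for ratio $1+\epsilon$ [4], but there are $2^n$ keys.

**A net of keys:** The algorithm of [2] sketches only the very short and very long keys and rounds each query to one of them. With polynomial memory, this locates $D(C)$ in a range of width about $2^{n/2}$. Reporting the geometric midpoint gives ratio about $2^{n/4}$.

**Known lower bounds:** For $k$ fields of $w$ bits with $2^w\ge k$, it is shown in [2] that a factor of about $2^w/k$ needs $2^{\Omega(k)}$ bits. This gives only a constant bound when the factor is $2^{\Omega(n)}$. The lower bound of Charikar et al. [5] concerns estimators that inspect few rows, whereas a sketch sees every packet.

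## 3 OVERVIEW

### 3.1 Problem Scope

The stream is fixed independently of the sketch's randomness. Memory means the bits retained between packets. Hash functions return independent real random variables and are not charged to memory. The lower bounds grant the same free randomness, and also allow the summary to be computed offline. The work is theoretical, and we make no claim about line-rate implementation.

### 3.2 Fractional Keys

For $v\in\mathbb R^n$, write $v(C)=\sum_{i\in C}v_i$. Call $v\in[0,1]^n$ a **box** of $Y$ if $v(C)\le\ell_Y(C)$ for every $C$. The boxes of $Y$ form a convex set. They remain boxes when coordinates are lowered toward zero or when $Y$ grows.

Entropy supplies boxes. Take a random $x$ supported on $Y$ and an ordering of $[n]$, and set
$$u_i=H(x_i\mid\text{the bits that precede } i).$$
Call $u$ a **profile** of $Y$. The profiles form a compact set. For a *fractional key* $p\in\mathbb R^n_{\ge0}$, define
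$$h_Y(p)=\max\{\langle u,p\rangle: u\text{ is a profile of }Y\}.$$
This function is convex, and it equals $\ell_Y(C)$ at the indicator vector of $C$ (Lemma 1).

### 3.3 Online Box Fitting

Let $v\in[0,\lambda]^n$ and $p=\lambda\mathbf 1-v$. We will show that
$$v(C)\ \ge\ \lambda\,\ell_Y(C)-h_Y(p)\qquad\text{for every }C. \tag{1}$$
Thus the single number $h_Y(p)$ tests $v$ against all partial keys at once.

If $h_Y(p)$ is not much larger than $\langle v,p\rangle\le\lambda^2n/4$, then (1) with $\lambda=2\ell_Y(C)/n$ gives the square law. Otherwise, a subgradient of $h_Y$ at $p$ is a box that lets us move $v$ closer to $\lambda\mathbf 1$. This can happen only a bounded number of times. The sketch can therefore restart its measurements after each move without revisiting old packets.

## 4 DETAILED DESIGN

### 4.1 Meters and Probes

**Meter:** A meter estimates $h_Y(p)$ for a given $p\in[0,3]^n$, where $Y$ is the set of keys inserted into it. Its parameters are an error $\gamma$ and a failure probability $\beta$, both in $(0,1/2]$.

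If $p=0$, it returns 0. Otherwise, relabel the bits so that $p_1\ge\dots\ge p_k$ are the positive coordinates. Hashing assigns independent variables to prefixes:

- A prefix $z$ of length $1\le j<k$ gets a positive stable variable $\sigma_z$, with $\mathbb E e^{-y\sigma_z}=\exp(-y^{p_{j+1}/p_j})$ for $y\ge0$. If $p_{j+1}=p_j$, then $\sigma_z=1$.
- A prefix $z$ of length $k$ gets an exponential variable $E_z$ of mean 1.

A register stores the maximum, over inserted keys, of
$$\mathrm{score}(x)=\sum_{j=1}^{k-1}p_{j+1}\log\sigma_{x_{\le j}}-p_k\log E_{x_{\le k}}+p_1\log\ln2 .$$
Scores are clipped to $[0,3n]$ and rounded down to multiples of $\gamma/2$. The reading $\hat h(p)$ is the median of an odd number $O(\gamma^{-2}\log(1/\beta))$ of independent registers.

**Probe:** A probe finds a nearly maximizing box for a given $p\in[0,2]^n$. For parameters $\epsilon,\beta\in(0,1/2]$, set
$$\rho=\epsilon/4,\qquad\delta=\beta\epsilon^2/64,\qquad\gamma=\epsilon\delta/32 .$$
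Obtain a uniform $r\in[0,\rho]^n$ by hashing, and put $q=p+\delta\mathbf 1+r$. Run meters at $q$ and at $q-\delta e_i$ for each $i$, with error $\gamma$ and failure probability $\beta/(2n+2)$. The output $g$ has coordinates
$$g_i=\frac{\hat h(q)-\hat h(q-\delta e_i)-2\gamma}{\delta},\quad\text{clipped to }[0,1].$$

### 4.2 BoxSketch

**Data structure:** Let $1/\epsilon\in\{2,\dots,n\}$, $\beta=\epsilon^3/200$ and $P=4/\epsilon^2+1$. There is one *lane* for each $\lambda\in\{\epsilon,2\epsilon,\dots,2\}$. Every lane sees every packet. It holds a vector $v$, initially 0, and divides the stream into phases.

**Insertion:** At the start of a phase, the lane sets $p=\lambda\mathbf 1-v$. With fresh, independent hash functions, it creates

- an empty meter for $p$, with error $1/2$ and failure probability $\beta2^{-n}$;
- an empty probe for $p$, with parameters $\epsilon,\beta$.

Each packet is inserted into both. If the meter then exceeds $\langle v,p\rangle+3\epsilon n$, the packet *closes* the phase. The lane reads $g$ from the probe, sets
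$$v_i\leftarrow\min\{(1-\epsilon)v_i+\epsilon g_i,\ \lambda\}\qquad(i\in[n]),$$
and starts a new phase. Of a closed phase it keeps only the probe's $n+1$ readings. These readings determine all its past vectors. A lane that would start more than $P$ phases halts.

**Query:** Return $\hat\ell(C)=\max v(C)$, over all vectors ever held by any lane.

### 4.3 RankSketch

Fix a degree $t$. Let $\phi(x)$ list the values at $x$ of all multilinear monomials of degree at most $t$, over $\mathbb F_2$. RankSketch keeps a set $K$ of full keys. It adds an arriving $x$ exactly when $\phi(x)$ is outside the span of $\phi(K)$. This test takes time and scratch space polynomial in $\binom n{\le t}$. The answer to a query $C$ is $|K_C|$.

## 5 ANALYSIS

This section states and interprets the results. All proofs are in Appendix A.

### 5.1 Error Bound

**Theorem 1 (Square law).** *Let $1/\epsilon\in\{2,\dots,n\}$. BoxSketch uses $n\log^2n\cdot\mathrm{poly}(1/\epsilon)$ bits. With probability at least $0.9$, simultaneously for all $C\subseteq[n]$,*
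$$\frac{\ell(C)^2}{n}-5\epsilon n-4\log\frac1\epsilon-7\ \le\ \hat\ell(C)\ \le\ \ell(C).$$

**Theorem 2 (Optimal exponent).** *Fix $0<\eta<1/8$.*

*(a) One pass achieves ratio $64n^22^{n/8}$ with $\mathrm{poly}(n)$ bits, and ratio $2^{(1/8+\eta)n}$ with $O_\eta(n\log^2n)$ bits.*

*(b) Let the full key consist of $k$ fields of equal length, with $k$ even. Any summary with ratio $2^{(1/8-\eta)n}$ needs at least $2^{\eta^2k}/13$ bits, even if queries are restricted to unions of whole fields.*

**Interpretation:** With one-bit fields, memory jumps from nearly linear to exponential as the exponent crosses $1/8$. Whole-field queries have the same threshold, with memory exponential in the number of fields below it.

### 5.2 Threshold Queries

**Theorem 3.** *RankSketch stores at most $\binom n{\le t}$ keys. For every $C$ and every integer $b\ge0$, we have $|K_C|\le D(C)$ and*
$$|K_C|\ \ge\ \binom b{\le t}\cdot\min\{1,\ D(C)/2^b\}.$$

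**Theorem 4.** *Let $a=\log A$, let $t$ be the least integer with $\binom b{\le t}>A$, and let $U=\binom n{\le t}$. For $0<\epsilon<1$, the memory $S=S(n,A,b)$ satisfies the following, with absolute implied constants.*

*(a) If $b^2\ge(1+\epsilon)an$, then $S\le n^{O(1/\epsilon)}$.*

*(b) If $b^2\le(1-\epsilon)an$, then $\Omega(U^{\epsilon^2/49})\le S\le O(nU)$.*

*(c) In all cases, $\Omega((n/b^2)^t)\le S\le O(n^{t+1})$.*

**Interpretation:** Since $U>n$, part (b) determines $S$ up to a polynomial for fixed $\epsilon$. Since $U>A$, it also shows that the square law cannot be improved by a constant factor without memory $A^{\Omega(1)}$.

Part (c) is sharper for small thresholds. Separating 100 from 1024 has $t=3$, so it takes between $\Omega(n^3)$ and $O(n^4)$ bits. For the 104-bit 5-tuple, at most 187,565 stored keys answer this query deterministically on all $2^{104}$ partial keys.

### 5.3 Comparison with the Baselines

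**Theorem 5.** *(a) For fixed $0<\epsilon<1$, one pass achieves ratio $1+\epsilon$ with $O_\epsilon(1.89^n)$ bits.*

*(b) Fix $c<1/2$. Let $N\to\infty$, $n/\log N\to\infty$ and $4\le\alpha\le N^c$. On streams with at most $N$ distinct full keys, every summary with ratio $\alpha$ needs $N^{1-o(1)}/\alpha^2$ bits. Flow sampling achieves ratio $\alpha$ and stores at most $12N/\alpha^2$ keys in expectation.*

**Interpretation:** In the regime of (b), no sketch saves more than a factor $nN^{o(1)}$ over flow sampling. This extends the sampling barrier of [5] to arbitrary summaries once the key is chosen late.

## 6 RELATED WORK

**Measurement over many keys:** BeauCoup [3] handles distinct-count queries that are registered in advance. Our problem is the projected $F_0$ problem of [2]. Our hard instances, unions of subcubes indexed by a code, are theirs. What we add on that side is the choice of codes that meets our upper bounds. Space bounds for linear queries on late-chosen columns appear in [21, 22].

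**Boxes and set functions:** Boxes come from Bollobás and Thomason [6], whose theorem gives a box that is exact on one chosen projection. See [7] for the link to entropy. Profiles are the greedy vertices of Edmonds [8]. Offline approximations of submodular and related functions within about $\sqrt n$ appear in [16, 17]. They give no information about a log-count of order $n$ at the precision of Theorem 1.

**Borrowed tools:** The meter uses the nested logit model and its representation by stable variables [9, 10]. It is related to exponential and stable sketches [11, 12] and to cascaded norms [13]. Obtaining a subgradient from differences at a perturbed point follows Lee, Sidford and Vempala [14]. The update of $v$ is a Frank–Wolfe step [15]. RankSketch follows the linear-algebraic method for representative sets [23], and its analysis uses a known rank bound [18–20].

## 7 CONCLUSIONS

For distinct counting over all subsets of an $n$-bit key, the best ratio in subexponential memory is $2^{(1/8\pm o(1))n}$. With ideal hashing, one pass and polynomial memory attain it. Three questions remain open: the memory when $b^2/(an)\to1$, the exact exponential base for ratio $1+\epsilon$, and whether the square law survives deletions.

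## A PROOFS

### A.1 Fractional Keys

**Lemma 1.** *Let $Y\ne\emptyset$.*

*(a) Every profile of $Y$ is a box of $Y$.*

*(b) For every $C$, some profile has $u(C)=\ell_Y(C)$.*

*(c) The maximum defining $h_Y(p)$ is attained with any fixed ordering that sorts $p$ nonincreasingly.*

*(d) Inequality (1) holds.*

*Proof.* Each $u_i$ lies in $[0,1]$. Dropping the conditioning on bits outside $C$ can only increase entropy. Hence, by the chain rule,
$$u(C)\le H(x_C)\le\ell_Y(C),$$
which is (a). The first inequality is an equality when $C$ is an initial segment of the ordering. For (b), put $C$ first and choose $x$ so that $x_C$ is uniform on $Y_C$.

For (c), write $\langle u,p\rangle=\int_0^\infty u(\{i:p_i>s\})\,ds$. A sorting order makes every level set an initial segment. For a fixed distribution of $x$, it therefore maximizes the integrand at every $s$.

For (d), take $u$ from (b). Since $p,v\ge0$ and $0\le u_i\le1$,
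$$h_Y(p)\ge\sum_{i\in C}u_i(\lambda-v_i)\ge\lambda\ell_Y(C)-v(C).\qquad\square$$

**Lemma 2.** *A meter uses $O(\gamma^{-2}\log(1/\beta)\log(n/\gamma))$ bits. For each fixed $Y\neq\emptyset$, its reading is within $\gamma$ of $h_Y(p)$ with probability at least $1-\beta$.*

*Proof.* Use the labeling of §4.1. Let $z$ be a prefix of length $j\le k$ of a key in $Y$. Define $V(z)$ as the maximum of $\sum_{j<i\le k}p_iH(x_i\mid x_{<i})$ over random $x\in Y$ that begin with $z$. Then $V(z)=0$ for $j=k$. By Lemma 1(c), the empty prefix has value $h_Y(p)$.

For $j<k$, the law $\pi$ of the next bit and the conditional laws given that bit can be chosen separately. The Gibbs variational formula gives
$$V(z)=\max_\pi\Big[p_{j+1}H(\pi)+\sum_c\pi_cV(zc)\Big]=p_{j+1}\log\sum_c2^{V(zc)/p_{j+1}}, \tag{2}$$
where $c$ ranges over the bits that follow $z$ in $Y$.

Let $\Gamma(m,s)$ be the law of $m-s\log E$, where $E$ is exponential of mean 1. We use two facts.

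1. The maximum of independent variables with laws $\Gamma(m_c,s)$ has law $\Gamma(s\log\sum_c2^{m_c/s},s)$. This holds because rates add when one takes the minimum of independent exponentials.
2. Let $0<s\le s'$, and let $\sigma$ be independent with $\mathbb Ee^{-y\sigma}=\exp(-y^{s/s'})$. Adding $s\log\sigma$ turns $\Gamma(m,s)$ into $\Gamma(m,s')$. Indeed, $\Pr[E/\sigma>y]=\exp(-y^{s/s'})$, so $E/\sigma$ has the law of $E^{s'/s}$.

For $z$ of length $j\ge1$, let $W(z)$ be the maximum, over keys of $Y$ extending $z$, of the sum of the score terms attached to prefixes of length at least $j$. We claim that $W(z)\sim\Gamma(V(z),p_j)$.

For $j=k$ this is the definition. For $j<k$, the children of $z$ use disjoint hash values. By induction, Fact 1 and (2), $\max_cW(zc)\sim\Gamma(V(z),p_{j+1})$. Adding $p_{j+1}\log\sigma_z$ and applying Fact 2 proves the claim.

Apply Fact 1 once more at the root and include the constant $p_1\log\ln2$. The largest score $W$ then satisfies
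$$\Pr[W\le h_Y(p)+y]=2^{-2^{-y/p_1}}.$$
This equals $1/2$ at $y=0$. Since $p_1\le3$, it differs from $1/2$ by $\Omega(\gamma)$ at $y=\pm\gamma/2$. By Hoeffding's inequality, the median of the unrounded registers is within $\gamma/2$ of $h_Y(p)$ with probability at least $1-\beta$.

Clipping and rounding are monotone, so they commute with maxima and medians. As $h_Y(p)\in[0,3n]$, they add error at most $\gamma/2$. Each register has $O(n/\gamma)$ possible values. $\square$

**Lemma 3.** *For each fixed $Y\ne\emptyset$, with probability at least $1-\beta$, the output $g$ of a probe is a box of $Y$ and $\langle g,p\rangle\ge h_Y(p)-\epsilon n$.*

*Proof.* Write $h=h_Y$, let $u$ be a profile attaining $h(q)$, and set
$$d_i^-=\frac{h(q)-h(q-\delta e_i)}\delta,\qquad d_i^+=\frac{h(q+\delta e_i)-h(q)}\delta .$$
All profiles lie in $[0,1]^n$, and $h(q\pm\delta e_i)\ge h(q)\pm\delta u_i$. Thus $0\le d_i^-\le u_i\le d_i^+\le1$.

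Fix the coordinates of $r$ other than $r_i$. Then $d_i^-=f(r_i)$ and $d_i^+=f(r_i+\delta)$ for a function $f:[0,\infty)\to[0,1]$. Therefore
$$\mathbb E[d_i^+-d_i^-]=\frac1\rho\Big(\int_\rho^{\rho+\delta}f-\int_0^\delta f\Big)\le\frac\delta\rho .$$
By Markov's inequality, $\sum_i(d_i^+-d_i^-)\le\epsilon n/8$ except with probability at most $8\delta/(\rho\epsilon)=\beta/2$. All the meters are accurate except with probability at most $\beta/2$. Assume both events.

Accuracy gives $d_i^--4\gamma/\delta\le g_i\le d_i^-$. So $0\le g\le u$, and $g$ is a box. Moreover,
$$\sum_i(u_i-g_i)\le\epsilon n/8+4n\gamma/\delta=\epsilon n/4.$$
Using $p_i\le2$, $0\le q_i-p_i\le\epsilon/2$ and the monotonicity of $h$,
$$\langle g,p\rangle\ge\langle u,p\rangle-\frac{\epsilon n}2\ge\langle u,q\rangle-\epsilon n\ge h(p)-\epsilon n.\qquad\square$$

### A.2 The Square Law

*Proof of Theorem 1.* There are $2/\epsilon$ lanes. In each, the main meter takes $O(n\log n)$ bits, the probe takes $n\log^2n\cdot\mathrm{poly}(1/\epsilon)$ bits, and the history takes $O(Pn\log n)$ bits. This gives the memory bound.

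**All measurements are accurate.** Consider a phase, and condition on the earlier phases of its lane. This fixes $p$ and the starting position. As the rest of the stream is read, the set of inserted keys takes at most $2^n$ nonempty values. The meter is accurate on all of them except with probability at most $\beta$.

Now condition also on the meter's randomness. This fixes the end of the phase, and hence its key set, independently of the probe. So Lemma 3 applies. There are at most $(2/\epsilon)P\le10/\epsilon^3$ phases in total, and each fails with probability at most $2\beta$. With probability at least $0.9$, none fails. Assume this from now on.

**The estimate is never too large.** Every output $g$ is a box of a subset of $X$, and hence of $X$. By induction, so is every $v$. Thus $\hat\ell(C)\le\ell(C)$.

**There are few phases.** Suppose a phase with key set $Y$ closes. Since $\epsilon n\ge1$, we have $h_Y(p)\ge\langle v,p\rangle+2\epsilon n$. Lemma 3 gives $\langle g-v,p\rangle\ge\epsilon n$. The next fractional key $p'$ is the coordinatewise positive part of $p-\epsilon(g-v)$, so
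$$\|p'\|_2^2\le\|p\|_2^2-2\epsilon\langle g-v,p\rangle+\epsilon^2\|g-v\|_2^2\le\|p\|_2^2-\epsilon^2n .$$
Initially $\|p\|_2^2\le4n$. At most $4/\epsilon^2=P-1$ phases close in each lane, and no lane halts.

**The estimate is large enough.** Fix a lane and a key $C$. For a phase with vector $v$, let $Y$ now be the set of keys of its packets other than the closing packet, if it has one. If $Y\neq\emptyset$, the meter did not trigger on $Y$. Hence
$$h_Y(p)\le\sum_iv_i(\lambda-v_i)+4\epsilon n\le\lambda^2n/4+4\epsilon n .$$
By (1),
$$\lambda\ell_Y(C)\le\hat\ell(C)+\lambda^2n/4+4\epsilon n. \tag{3}$$
A singleton $Y$ also satisfies (3), since then $\ell_Y(C)=0$. So $X$ is a union of at most $2P$ sets that satisfy (3). One of them has $|Y_C|\ge D(C)/(2P)$. Since $\lambda\le2$,
$$\hat\ell(C)\ge\lambda\ell(C)-\frac{\lambda^2n}4-4\epsilon n-2\log(2P).$$

The first two terms on the right equal $\ell(C)^2/n-\frac n4(\lambda-2\ell(C)/n)^2$. Some lane has $|\lambda-2\ell(C)/n|\le\epsilon$. Finally, $2\log(2P)\le2\log(10/\epsilon^2)\le4\log(1/\epsilon)+7$. $\square$

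### A.3 The Optimal Exponent

Call partial keys $C_1,\dots,C_M$ of size $b$ **$A$-separated** if, for every $i$, at most $A$ subsets of $C_i$ are empty or lie in some $C_j$ with $j\ne i$. The next lemma is the reduction of [2].

**Lemma 4.** *If such a family exists, any summary that answers the threshold query $(A,b)$ on $C_1,\dots,C_M$ needs at least $M/13$ bits. The hard streams have at most $M2^b$ distinct keys.*

*Proof.* Choose $J\subseteq[M]$ uniformly. Let $X$ consist of the zero key and all keys supported within some $C_j$ with $j\in J$. If $i\in J$, then $D(C_i)=2^b$. Otherwise $D(C_i)\le A$.

The summary thus reveals each of $M$ independent fair bits with error at most $1/3$. By Fano's inequality and the chain rule, its information about $J$, given the hash functions, is at least $(1-H(1/3))M>M/13$. $\square$

We build families greedily. If each candidate conflicts with at most a fraction $\theta$ of all candidates, itself included, then some family of at least $1/\theta$ candidates has no conflicting pair.

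We also use two standard tail bounds, which hold for sampling without replacement by [24]. Let $I$ be the size of the intersection of a fixed set with a uniform $s$-subset, and let $\mu=\mathbb EI$. For $y>0$,
$$\Pr[I\ge\mu+y]\le\min\big\{e^{-2y^2/s},\ e^{-y^2/(2\mu+2y/3)}\big\}. \tag{4}$$

*Proof of Theorem 2.* (a) Put $\Delta=5\epsilon n+4\log(1/\epsilon)+7$. Since $\ell-\ell^2/n\le n/4$, Theorem 1 gives $0\le\ell(C)-\hat\ell(C)\le n/4+\Delta$. The answer $2^{\hat\ell(C)+n/8+\Delta/2}$ therefore has ratio $2^{n/8+\Delta/2}$.

For the first claim take $\epsilon=1/n$. For the second take $\epsilon=1/\lceil5/\eta\rceil$, and store $X$ exactly when $n$ is below a constant depending on $\eta$.

(b) The candidates are the sets of $k/2$ fields. Two conflict if they share at least $(1/4+\eta/2)k$ fields. By (4), the conflict fraction is at most $e^{-\eta^2k}$. Choose $M=\lceil2^{\eta^2k}\rceil\ge2$ candidates with no conflicts.

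As sets of bits, they have size $b=n/2$. The number of subsets of one that lie in another is at most
$$(M-1)2^{(1/4+\eta/2)n}\le2^{(1/4+\eta)n}.$$
So they are $A$-separated for $A=\lfloor2^{(1/4+\eta)n}\rfloor$. For $\alpha=2^{(1/8-\eta)n}$ we have $\alpha A<2^b/\alpha$, so ratio $\alpha$ answers the threshold query. Lemma 4 applies. $\square$

### A.4 Threshold Queries

For a nonempty subset $Y$ of a Boolean cube, let $r_t(Y)$ be the dimension of the space of functions on $Y$ given by $\mathbb F_2$-polynomials of degree at most $t$. We use the following published result.

**Rank bound** ([18, 19]; in this form, [20, Corollary 1.4]). *The dimension $r_t(Y)$ is at least the number of integers in $\{0,\dots,|Y|-1\}$ whose binary expansion has at most $t$ ones.*

*Proof of Theorem 3.* The vectors $\phi(K)$ are independent, so $|K|\le\binom n{\le t}$. Since $K\subseteq X$, we have $|K_C|\le D(C)$.

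The sets $\phi(K)$ and $\phi(X)$ have the same span. This remains true when we keep only the monomials in the variables of $C$. The resulting span has dimension $r_t(X_C)$, and $K$ contributes at most $|K_C|$ distinct vectors to it. Hence $|K_C|\ge r_t(X_C)$.

If $D(C)\ge2^b$, the rank bound gives $r_t(X_C)\ge\binom b{\le t}$. Otherwise, view $\{0,\dots,D(C)-1\}$ as a subset of $\{0,1\}^b$. It is down-closed, as is the set of vectors of weight at most $t$. By Harris's inequality, their intersection has size at least $2^{-b}D(C)\binom b{\le t}$. $\square$

**Lemma 5.** *For $1\le t\le b\le n$, there is a $\binom b{\le t-1}$-separated family of $b$-sets of size at least*
$$\binom nt\Big/\binom bt^2\ \ge\ (n/b)^t\Big/\binom bt .$$

*Proof.* Let two $b$-sets conflict if they share at least $t$ elements. A uniform $b$-set contains a given $t$-set with probability $\binom bt/\binom nt\le(b/n)^t$. So the conflict fraction is at most $\binom bt^2/\binom nt$. In a family without conflicts, every shared subset has size at most $t-1$. $\square$

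*Proof of Theorem 4.* The definition of $t$ gives $1\le t\le b$ and
$$2^{t-1}\le\binom b{\le t-1}\le A. \tag{5}$$
By Theorem 3, accepting when $|K_C|>A$ answers the query. Thus $S=O(nU)=O(n^{t+1})$ for all parameters. Lemmas 4 and 5 give $S=\Omega((n/b^2)^t)$. This proves (c) and the upper bound in (b).

**Part (a).** Suppose first that $b^2/n>a+4\log n+12$. Run BoxSketch with parameter $1/n$ and accept when $\hat\ell(C)>a$. By Theorem 1, this is correct and uses $n^{O(1)}$ bits.

Otherwise $\epsilon a\le4\log n+12$, so $A\le n^{16/\epsilon}$. Put $s=t-1$. By (5), $s\le a\le b^2/n$. If $s\ge1$, then
$$\binom n{\le s}\le\Big(\frac{en}s\Big)^s\le e^s\Big(\frac bs\Big)^{2s}\le A^2\binom bs^2\le A^4.$$
The bound $\binom n{\le s}\le A^4$ also holds for $s=0$. Hence $U\le(n+1)A^4$, and RankSketch uses $n^{O(1/\epsilon)}$ bits.

**The lower bound in (b).** The hypothesis forces $A\ge2$. By Lemma 4, it suffices to find an $A$-separated family of size $\Omega(U^{\epsilon^2/49})$.

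*Case 1: $t=1$.* Then $U=n+1$ and $A\le b$, so $b^2\le n\log n$. Take $\lfloor n/b\rfloor=\Omega(\sqrt{n/\log n})$ disjoint $b$-sets.

*Case 2: $t\ge2$ and $A\le U^{8/49}$.* By (5), $b\le A$. Hence $\binom bt\le b\binom b{t-1}\le A^2$. Also $U\le2^t\binom nt\le A^2\binom nt$. Lemma 5 gives a family of size at least $U/A^6\ge U^{1/49}$.

*Case 3: $t\ge2$ and $A>U^{8/49}$.* Let two $b$-sets conflict if they share at least $(1-\epsilon/2)a$ elements. The mean intersection is $b^2/n\le(1-\epsilon)a$. By (4) with $y=\epsilon a/2$, the conflict fraction is at most $e^{-\epsilon^2a/8}\le A^{-\epsilon^2/8}$.

Choose $M=\lceil A^{\epsilon^2/8}\rceil\ge2$ sets with no conflicts. They are $A$-separated because $(M-1)A^{1-\epsilon/2}\le A$. Finally, $M\ge U^{\epsilon^2/49}$. $\square$

### A.5 Comparison with the Baselines

*Proof of Theorem 5.* (a) Put $b=\lfloor2n/3\rfloor$. Give each key with $|C|>b$ its own sketch from [4]. There are at most $2^{H(1/3)n}$ such keys.

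For the remaining keys, use one RankSketch of degree $t=\lceil n/3+\sqrt{n\ln(2/\epsilon)}\rceil$. These keys have $D(C)\le2^b$. Hoeffding's inequality gives $2^{-b}\binom b{\le t}\ge1-\epsilon/2$, so Theorem 3 gives ratio $1+\epsilon$. The total memory is $2^{H(1/3)n+O_\epsilon(\sqrt n)}$, and $2^{H(1/3)}=3/2^{2/3}<1.89$.

(b) For the upper bound, use hashing to keep each distinct full key independently with probability $\theta=12/\alpha^2$. Let $Z$ be the number of values on $C$ in the sample, or 1 if the sample is empty. Then $Z\le D(C)$, and $Z$ dominates a binomial variable with parameters $D(C)$ and $\theta$.

If $\theta D(C)\ge12$, Chebyshev's inequality gives $Z\ge\theta D(C)/2$ with probability at least $2/3$. Otherwise $D(C)<\alpha^2$. In both cases $D(C)\le\alpha^2Z$ with probability at least $2/3$, so the answer $\alpha Z$ has ratio $\alpha$.

For the lower bound, put $m=\log N$ and $R=n/m$. By ignoring some bits, we may assume that $R\le m$ while still $R\to\infty$. Define
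$$\Delta=\frac{m\log(e\log R)}{\log R}=o(m),\qquad b=\lfloor2\log\alpha+\Delta\rfloor+1,\qquad t=\Big\lfloor\frac{m-b}{\log R}\Big\rfloor .$$
For large $N$, we have $b\le m$ and $1\le t\le m/\log R\le\Delta<b$. The function $(em/t)^t$ increases for $t\le m$, so
$$\binom b{\le t}\le(em/t)^t\le2^\Delta .$$
With $A=\binom b{\le t-1}$ we get $\alpha^2A<2^b$. Ratio $\alpha$ therefore answers the threshold query $(A,b)$.

Lemma 5 provides an $A$-separated family, which we trim to $M=\lceil R^t2^{-\Delta}\rceil\le R^t$ sets. The hard streams of Lemma 4 have at most $R^t2^b\le N$ distinct keys. The memory is at least $M/13$, where
$$M\ge\frac{2^{m-b-\Delta}}R\ge\frac{N}{\alpha^2\,2^{2\Delta+1}R}=\frac{N^{1-o(1)}}{\alpha^2}.\qquad\square$$
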